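# The Information Cost of Frobenius Covariance Cleaning for Student's t Distributions: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance cleaning keeps a set of eigenvectors and replaces the eigenvalues, usually aiming at the smallest Frobenius distance from the population matrix. For Gaussian variables this target also minimizes the Kullback–Leibler divergence. We ask how much information it can waste for $n$ jointly Student's t variables with $\nu>2$ degrees of freedom. We determine the worst case over all population matrices and eigenvector bases, for every $n$ and $\nu$, up to an absolute additive constant. It comes from a single block of almost perfectly correlated directions, and for fixed $\nu$ and large $n$ it is about $0.13$ nats per variable. We then take the eigenvectors of a sample covariance matrix of $t$ independent observations, with one common cleaned eigenvalue on its null space. For fixed $\nu$ and $n/t\to q\le1$, the expected waste per variable tends to zero uniformly over all population matrices. For $1<q<\infty$, its worst case tends to an explicit positive number, which behaves like $(q-1)^3$ near the threshold.

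*Introduction.–* A sample covariance matrix is unreliable when the number of variables $n$ is comparable to the number of observations $t$. The standard remedies, from eigenvalue clipping [1] to nonlinear shrinkage [2, 3], modify its eigenvalues and retain its eigenvectors. Their usual target is the Frobenius oracle, the matrix with these eigenvectors that is closest to the population matrix. Other losses generally select other targets [4, 5].

The Kullback–Leibler (KL) divergence was brought to this problem in Ref. [6], and to Student ensembles in Ref. [7]. Bongiorno and Berritta [8] observed that the Frobenius oracle minimizes the KL divergence for Gaussian variables, but not in general for Student's t variables. They argued that the discrepancy disappears for large $n$. Their calculation treats certain normalized traces as bounded, so that a ratio of quadratic forms concentrates. Later work studied the information lost by the oracle for Gaussian data with an inverse Wishart population [9], and gave an exact expression for the divergence between two t distributions [10]. To our knowledge, the largest possible discrepancy between the two oracles has not been examined. Nor has it been examined whether sample eigenvectors always provide the required concentration.

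We answer both questions. We first compare the two oracles at finite $n$. Under the boundedness assumption of Ref. [8], their total discrepancy turns out to be $O(1)$, and for a bounded condition number it is $O(1/n)$. Without such assumptions it can be proportional to $n$, and we compute its supremum up to an additive constant. Finally, for sample eigenvectors and fixed $\nu$, we show that the worst case has a third-order transition at $n=t$.

Concavity of the logarithm, used as in Barvinok's work on quadratic maps [11], bounds the discrepancy by $0.64(n+\nu)$. The sharp bound needs two further steps. Monotonicity of the quantum relative entropy [12] removes the eigenvectors from the problem. An extremal inequality for Gaussian quadratic forms, proved below, then leaves a single large eigenvalue. Throughout, we use the integral representations that Dürre, Tyler and Vogel [13] derived for the spatial sign covariance matrix.

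*Problem Statement.–* Let $\nu>2$ and $N=n+\nu$. The centered Student's t distribution with positive definite scale matrix $C$ has density proportional to $|C|^{-1/2}(1+x'C^{-1}x/\nu)^{-N/2}$. Its covariance is $\nu C/(\nu-2)$. We write $\mathrm{KL}(C\|\Xi)$ for the divergence between two such distributions with the same $\nu$.

Given an orthogonal matrix $V$ with columns $v_i$, a rotationally invariant estimator is $\Xi(\Lambda)=V\Lambda V'$, with $\Lambda$ positive and diagonal. The Frobenius oracle $\Lambda_F$ has entries $\lambda_i^F=v_i'Cv_i$. The information that it wastes is

$$\Delta(C,V)=\mathrm{KL}(C\|\Xi(\Lambda_F))-\min_\Lambda \mathrm{KL}(C\|\Xi(\Lambda)).$$

As in the analytic part of Ref. [8], the trace of $\Lambda$ is free.

Introduce the correlation matrix $R=\Lambda_F^{-1/2}V'CV\Lambda_F^{-1/2}$ and the weights $w_i=\lambda_i^F/\lambda_i$. Let $y\sim\mathcal N(0,R)$ and $S\sim\chi^2_\nu$ be independent, and put

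$$Q_w=S+\sum_i w_iy_i^2 .$$

The vector $x=\sqrt{\nu/S}\,V\Lambda_F^{1/2}y$ is Student with scale $C$, and $1+x'\Xi^{-1}x/\nu=Q_w/S$. Therefore

$$\Delta=\max_w G(w),\qquad G(w)=\frac12\sum_i\log w_i-\frac N2\,\mathbb E\log\frac{Q_w}{Q_{\mathbf 1}}.\tag{1}$$

For fixed $w$ the last logarithm is bounded, so $G(w)$ extends continuously to singular $R$.

Below, $g,g_1,g_2,\dots$ are independent standard normal variables. The function $G$ is strictly concave in $\log w$. It tends to $-\infty$ as $|\log w|\to\infty$, since $\mathbb E\log Q_w\ge\max(0,\max_i\log w_i)+\mathbb E\log g^2$. Its unique maximizer defines the KL oracle $\Lambda_{KL}$ and satisfies

$$\mathbb E\frac{w_iy_i^2}{Q_w}=\frac1N\quad(1\le i\le n),\qquad\text{hence}\qquad \mathbb E\frac S{Q_w}=\frac\nu N .\tag{2}$$

These are the diagonal versions of the likelihood equations for Student scatter matrices [14].

We will often use Chebyshev's association inequality: two nonincreasing functions of a real random variable have nonnegative covariance.

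*Student's t at finite size.–* The KL oracle always lies between the Frobenius oracle and the oracle for Stein's loss [4]. Its distance from the former is controlled by the largest eigenvalue $\rho=\|R\|$.

**Theorem 1.** *For every $C$, $V$ and $i$,*

$$\frac1{v_i'C^{-1}v_i}\le\lambda_i^{KL}\le\lambda_i^F .$$

*The upper bound is an equality exactly when $v_i$ is an eigenvector of $C$. If $\rho<N/6$, then also*

$$\frac{\lambda_i^{KL}}{\lambda_i^F}\ge1-\frac{2\rho}{N-4\rho},\qquad \Delta\le\frac{N\rho^2}{4(N-6\rho)^2}.\tag{3}$$

*Proof.* Take the optimal $W=\operatorname{diag}(w)$ and set $B=W^{1/2}RW^{1/2}$. Define

$$\phi(s)=\mathbb E e^{-sQ_w/2}=(1+s)^{-\nu/2}|I+sB|^{-1/2},\qquad f(x)=\int_0^\infty\frac{x\,\phi(s)}{1+sx}\,ds .$$

Inserting $1/Q_w=\frac12\int_0^\infty e^{-sQ_w/2}ds$ in eq. (2) gives $f(B)_{ii}=f(1)$.

The function $f$ is strictly increasing and strictly concave, while $x\mapsto f(1/x)$ is convex. Jensen's inequality for the spectral measure of $B$ at the $i$th coordinate vector gives

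$$f\big(1/(B^{-1})_{ii}\big)\le f(1)\le f(B_{ii}).$$

Since $B_{ii}=w_i$ and $(B^{-1})_{ii}=\lambda_i^{KL}v_i'C^{-1}v_i$, the two bounds follow. Equality on the right means that the coordinate vector is an eigenvector of $B$, or equivalently of $V'CV$.

Now $B$ has the same eigenvalues as $R^{1/2}WR^{1/2}\succeq R$, and $\rho\ge1$. Thus

$$-\frac{\phi'(s)}{\phi(s)}\ge\frac{\nu}{2(1+s)}+\frac12\operatorname{Tr}R(I+sR)^{-1}\ge\frac N{2(1+\rho s)} .$$

So $\phi$ equals $(1+\rho s)^{-N/(2\rho)}$ times a nonincreasing function. By Chebyshev's inequality, the density proportional to $\phi$ has mean $\bar s\le2/(N-4\rho)$.

Let $w_i$ be the largest weight. Then $\|B\|\le\rho w_i$, and Jensen's inequality gives

$$\int\phi\ \ge\ f(1)=f(B)_{ii}\ \ge\ \frac{w_i}{1+\rho w_i\bar s}\int\phi .$$

Hence $1/w_i\ge1-\rho\bar s$, which is the first part of eq. (3). It follows that all the $\log w_j$ lie in $[0,\ell]$, where $\ell=2\rho/(N-6\rho)$.

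Along the segment from $0$ to $\log w$, the second derivative of $\log Q$ is the variance of a random variable with values in $[0,\ell]$. It is at most $\ell^2/4$. Taylor's formula at the maximizer gives $\Delta\le N\ell^2/16$. ∎

The assumption of Ref. [8] gives $\operatorname{Tr}R^2=O(n)$, hence $\rho=O(\sqrt n)$ and $\Delta=O(1)$. Moreover, $\rho$ is at most the condition number of $C$. A waste of order $n$ therefore requires an eigenvalue of $R$ of order $n$.

*One correlated block.–* The simplest such matrix is $R=J_m\oplus I_{n-m}$, where $J_m$ is the all-ones matrix of size $m$. It leads to the following functions of $a\in[0,1]$:

$$\gamma(a)=\frac12\max_{w>0}\left\{a\log w-\mathbb E\log\frac{1-a+awg^2}{1-a+ag^2}\right\},\qquad \gamma^*(a)=\max_{0\le b\le a}\gamma(b).\tag{4}$$

**Lemma 1.**

*(i) The function $\gamma$ is continuous on $[0,1]$, smooth on $[0,1)$, positive on $(0,1)$ and zero at both ends. Moreover, $\gamma(a)=a^3+O(a^4)$.*

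*(ii) If $g^2$ is replaced by a convex combination $\zeta$ of the $g_j^2$, the expression in braces remains at most $2\gamma(a)$.*

*(iii) For $R=J_m\oplus I_{n-m}$, some weight vector that is constant on the block satisfies $G(w)\ge N\gamma(m/N)-N/(N-m)$.*

*Proof.* (i) For $0<a<1$, the expression in braces is strictly concave in $\log w$ and vanishes at $w=1$. With $z=aw/(1-a)$, it is stationary when

$$a=\mathbb E\frac{zg^2}{1+zg^2}.$$

The right side is a smooth bijection from $[0,\infty)$ to $[0,1)$ with positive derivative. It is smaller than $z/(1+z)$ for $z>0$, and it equals $z-3z^2+O(z^3)$. So the maximizer $w(a)$ is smooth, exceeds $1$, and equals $1+2a+O(a^2)$. Substitution gives

$$2\gamma(a)=2a^2(w-1)-\tfrac12a(w-1)^2+O(a^4)=2a^3+O(a^4).$$

Since $w(a)\ge1$, we also have $2\gamma(a)\le\mathbb E\log\big(1+\frac{1-a}{ag^2}\big)$, which tends to $0$ as $a\to1$.

(ii) Consider $\zeta\mapsto\log(1-a+a\zeta)-\log(1-a+aw\zeta)$. For $w\ge1$ it is convex, so its mean is at most its mean at $g^2$. For $w\le1$ it is concave, so the expression in braces is at most $a\log w-\log(1-a+aw)\le0$.

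(iii) Put $a=m/N$, and use the weight $w=w(a)$ on the block and $1$ elsewhere. Then $Q_w/N=(1-a)T+awg^2$, with $T\sim\chi^2_{N-m}/(N-m)$ independent of $g$. Concavity gives

$$\mathbb E\log\frac{Q_w}N\le\mathbb E\log(1-a+awg^2),$$

$$\log\frac{Q_{\mathbf 1}}N\ge\log(1-a+ag^2)+\frac{1-a}{1-a+ag^2}\log T .$$

The claim follows from the standard digamma bound $-2/(N-m)\le\mathbb E\log T\le0$. ∎

Let $\kappa=\max\gamma$, and let $a_*<1$ be the smallest maximizer. Numerical evaluation gives $\kappa\approx0.13$, $a_*\approx0.92$ and $w(a_*)\approx19$. No proof below uses these decimals.

*Worst-case derivation.–* We now show that no pattern of correlations is substantially worse than one block.

**Theorem 2.** *There is an absolute constant $c$ such that, for all $n\ge1$ and $\nu>2$,*

$$N\gamma^*(n/N)-c\ \le\ \sup_{C,V}\Delta(C,V)\ \le\ N\gamma^*(n/N).\tag{5}$$

*In particular, $\Delta\le\kappa(n+\nu)$, and $\kappa$ is the best possible constant for each fixed $\nu$.*

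For the lower bound, let $a\le a_*$ be the smallest maximizer of $\gamma$ on $[0,n/N]$. Take $m=\lfloor aN\rfloor$ and $V=I$, and let $C$ tend to $J_m\oplus I_{n-m}$ through positive definite correlation matrices. Lemma 1(iii) gives the bound, because $\gamma$ is Lipschitz on $[0,a_*]$ and $N/(N-m)\le1/(1-a_*)$.

For the upper bound, we first pass to eigenvalues. Take the optimal $W$. Let $r_j$ and $b_j$ be the eigenvalues of $R$ and $\tilde B=R^{1/2}WR^{1/2}$, both in decreasing order.

Lindblad's theorem [12] states that $\operatorname{Tr}X(\log X-\log Y)$ does not increase when a completely positive, trace-preserving map is applied to the positive definite matrices $X$ and $Y$. The map $X\mapsto R^{1/2}\operatorname{diag}(X_{ii})R^{1/2}$ is of this kind because $R_{ii}=1$. It sends $(I,W)$ to $(R,\tilde B)$. Together with von Neumann's trace inequality, this gives

$$\sum_i\log w_i\le\operatorname{Tr}R(\log\tilde B-\log R)\le\sum_jr_j\log\frac{b_j}{r_j}.\tag{6}$$

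This map is a reverse test in the sense of Matsumoto [15]. The first inequality is also a case of a trace inequality of Hiai and Petz [16].

The variables $Q_w$ and $Q_{\mathbf 1}$ have the laws of $S+\sum b_jg_j^2$ and $S+\sum r_jg_j^2$. Theorem 1 gives $b_j\ge r_j$, so the logarithm of the ratio of these two sums is convex in $S$. Replacing $S$ by its mean $\nu$ can only lower the expectation of that logarithm.

Put $p_0=\nu/N$, $p_j=r_j/N$ and $z_j=b_j/\nu$. We have shown that $2\Delta/N\le\Psi(p,z)$, where $x_j=p_j/p_0$ and

$$\Psi(p,z)=\sum_{j\ge1}p_j\log\frac{z_j}{x_j}+\mathbb E\log\Big(1+\sum_jx_jg_j^2\Big)-\mathbb E\log\Big(1+\sum_jz_jg_j^2\Big).$$

Terms with $p_j=0$ in the first sum are read as zero. Theorem 2 now follows from the next statement with $\theta=\nu/N$.

**Proposition.** *Let $0<\theta<1$. For every probability vector $(p_0,\dots,p_n)$ with $p_0\ge\theta$ and every $z\in[0,\infty)^n$,*

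$$\Psi(p,z)\le2\gamma^*(1-\theta).$$

We will show that the optimality conditions cannot hold with two positive weights $p_j$, $j\ge1$. This requires some identities and a growth estimate.

For a vector $x$ with positive entries, define

$$\pi_0=\Big(1+\sum_jx_jg_j^2\Big)^{-1},\qquad \pi_j=x_jg_j^2\pi_0,\qquad m_j(x)=\mathbb E\pi_j,\qquad e_{ij}(x)=\mathbb E\pi_i\pi_j .$$

Let $\sigma_j(s)=(1+2sx_j)^{-1}$ and $\varphi(s)=e^{-s}\prod_j\sigma_j^{1/2}$. Laplace transforms, as in Ref. [13], give the following integrals over $s>0$:

$$m_0=\int\varphi,\qquad m_j=x_j\int\varphi\sigma_j,\qquad e_{0j}=x_j\int s\varphi\sigma_j,\qquad e_{12}=x_1x_2\int s\varphi\sigma_1\sigma_2 .\tag{7}$$

Consequently,

$$m_0-\frac{m_j}{x_j}=2e_{0j},\qquad \frac{m_2}{x_2}-\frac{m_1}{x_1}=2\Big(\frac1{x_2}-\frac1{x_1}\Big)e_{12}.\tag{8}$$

**Lemma 2.** *Let $H=e_{12}/e_{01}$. Suppose that $x_1\ge x_2$, $u\ge0$, $z_2=e^ux_2$, and $z_j\ge e^ux_j$ for all $j$. Then $H(z)\ge e^{u/2}H(x)$.*

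*Proof.* Write $\sigma=\sigma_2$. Let $\langle\cdot\rangle$, Var and Cov refer to the probability density $\mu\propto s\varphi\sigma_1$. Let $\langle\cdot\rangle_\sigma$ refer to the density proportional to $\sigma\mu$. By eq. (7), $H=x_2\langle\sigma\rangle$.

Raising any $x_j$ with $j\ne2$ multiplies $\mu$ by a decreasing function of $s$. By Chebyshev's inequality this raises $H$. It therefore suffices to treat $z=e^ux$. Rescaling $s$ in eq. (7) gives

$$\frac d{du}\log H(e^ux)\Big|_{u=0}=1-\delta,\qquad \delta=\langle s\rangle-\langle s\rangle_\sigma=-\frac{\operatorname{Cov}(s,\sigma)}{\langle\sigma\rangle}\ge0 .$$

We must show that $\delta\le1/2$ whenever $x_1\ge x_2$.

Put

$$K(s)=\tfrac32\sigma_1+\tfrac12\sigma-\tfrac12\sum_{j\ge3}(1-\sigma_j).$$

The function $K$ is nonincreasing. So is $K/\sigma$, because $x_1\ge x_2$, and $K/\sigma=2$ at $s=0$.

Since $s(\log\sigma_j)'=\sigma_j-1$, we have $(s\mu)'=(K-s)\mu$. The derivatives of $s\mu$, $s^2\mu$ and $s\sigma\mu$ integrate to zero, so

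$$\langle s\rangle=\langle K\rangle,\qquad \operatorname{Var}s=\langle s\rangle+\operatorname{Cov}(s,K)\le\langle s\rangle,\qquad \langle s\rangle_\sigma=\langle K+\sigma-1\rangle_\sigma .\tag{9}$$

Set

$$\beta=\langle K/\sigma\rangle_\sigma=\frac{\langle s\rangle}{\langle\sigma\rangle}\in(0,2],\qquad \omega=\langle\sigma\rangle_\sigma-\langle\sigma\rangle=\frac{\operatorname{Var}\sigma}{\langle\sigma\rangle}.$$

Then

$$\delta\le\beta\langle\sigma\rangle,\qquad \delta^2\le\beta\omega,\qquad \delta\le1-\langle\sigma\rangle-(1+\beta)\omega .$$

The first bound is $\delta\le\langle s\rangle$. The second follows from Cauchy–Schwarz and the variance bound in eq. (9). The third follows from the last identity in eq. (9), since Chebyshev's inequality gives $\langle K\rangle_\sigma\ge\beta\langle\sigma\rangle_\sigma$.

Eliminating $\langle\sigma\rangle$ and $\omega$, we obtain

$$1\ge(1+1/\beta)(\delta+\delta^2)\ge\tfrac32(\delta+\delta^2).$$

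This forces $\delta<1/2$. ∎

*Proof of the Proposition.* The function $\Psi$ is upper semicontinuous. For large $z$ it is at most a constant minus $\theta\log\max_jz_j$, so it has a maximizer $(p,z)$. At this point $z_j=0$ exactly when $p_j=0$, and we discard those indices.

If no index $j\ge1$ remains, then $\Psi=0$. If one remains, eq. (4) gives $\Psi\le2\gamma(1-p_0)$, as required. Suppose that at least two remain.

Stationarity in $z$ gives $m_j(z)=p_j$ for $j\ge1$, and hence for $j=0$. Put $u_j=\log(z_j/x_j)$, so that $m_j(z)/z_j=p_0e^{-u_j}$. By eq. (8), every $u_j$ is positive. By eq. (7) at $z$, the sequences $(z_j)$, $(p_j)$ and $(u_j)$ have the same ordering and the same ties. Give the label $1$ to a largest entry and the label $2$ to a smallest one.

First suppose that all the entries are equal. Multiply $(p_1,z_1)$ by $1+\varepsilon$ and $(p_2,z_2)$ by $1-\varepsilon$. The first sum in $\Psi$ is unchanged, and the second derivative of $\Psi$ at $\varepsilon=0$ is

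$$\mathbb E(\pi_1-\pi_2)^2\big|_z-\mathbb E(\pi_1-\pi_2)^2\big|_x .$$

This is positive, since $x_1|g_1^2-g_2^2|/(1+x_1\sum g_j^2)$ increases with $x_1$ and $z_1>x_1$. That contradicts maximality.

So $x_1>x_2$ and $u_1>u_2>0$. With $z$ fixed, the derivative of $\Psi$ for a transfer of mass from $p_0$ to $p_j$ is

$$u_j-\frac{m_0(x)-m_j(x)/x_j}{p_0}.$$

Transfers from $p_1$ to $p_0$ are allowed, as are transfers between $p_1$ and $p_2$ in both directions. Maximality and eq. (8) therefore give

$$2e_{01}(x)\le p_0u_1,\qquad 2\Big(\frac1{x_2}-\frac1{x_1}\Big)e_{12}(x)=p_0(u_1-u_2).$$

At $z$, eq. (8) reads

$$2e_{01}(z)=p_0(1-e^{-u_1}),\qquad 2\Big(\frac1{z_2}-\frac1{z_1}\Big)e_{12}(z)=p_0(e^{-u_2}-e^{-u_1}).$$

With $\psi(u)=u/(1-e^{-u})$, division gives

$$\frac{e_{01}(x)}{e_{01}(z)}\le\psi(u_1),\qquad \frac{e_{12}(x)}{e_{12}(z)}=\psi(u_1-u_2)\,\frac{1/x_2-e^{u_2-u_1}/x_1}{1/x_2-1/x_1}>\psi(u_1-u_2).$$

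The function $\psi(u)e^{-u/2}=u/(2\sinh(u/2))$ is decreasing for $u>0$. Hence

$$\frac{H(z)}{H(x)}<\frac{\psi(u_1)}{\psi(u_1-u_2)}\le e^{u_2/2}.$$

This contradicts Lemma 2 with $u=u_2$. The Proposition and Theorem 2 are proved. ∎

*Asymptotics for sample eigenvectors.–* Theorem 2 allows any basis. We now let $V$ diagonalize the sample matrix $E=t^{-1}\sum_{s=1}^tX_sX_s'$, where the $X_s$ are independent Student vectors with scale $C$ and $\nu$ degrees of freedom.

Almost surely, the nonzero eigenvalues of $E$ are simple and its kernel has dimension $d=\max(n-t,0)$. The data distinguish no direction in the kernel, so we require both oracles to use one common eigenvalue there. We denote the resulting waste by $\Delta_E$.

By the Schur–Horn theorem, the kernel has an orthonormal basis in which the numbers $v_i'Cv_i$ are equal. In this basis, $\Delta_E$ is the maximum in eq. (1) over weights that take a single value $w_0$ on the kernel. In particular $0\le\Delta_E\le\Delta$, and $\Delta_E=\Delta$ when $t\ge n$.

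**Theorem 3.** *Fix $\nu_0>2$. As $n\to\infty$, uniformly in $t\ge1$ and $\nu\ge\nu_0$,*

$$\sup_C\mathbb E\,\Delta_E=N\gamma(d/N)+o(n).\tag{10}$$

*In particular, for fixed $\nu$ and $n/t\to q<\infty$,*

$$\frac1n\sup_C\mathbb E\,\Delta_E\longrightarrow\begin{cases}0,&q\le1,\\ \gamma(1-1/q)>0,&q>1,\end{cases}$$

*and $\gamma(1-1/q)\sim(q-1)^3$ as $q\downarrow1$.*

The reason is that a large correlated block can only form inside the kernel. To prove this we split the population spectrum into a head and a tail, a device familiar from ridgeless regression [17].

**Lemma 3.** *Let $0<\varepsilon<1/10$. There are $M\ge1$ and $n_0$, depending only on $\varepsilon$ and $\nu_0$, with the following property. For $n\ge n_0$, with probability at least $1-2\varepsilon$, some set $\mathcal I$ of non-kernel indices omits at most $3\varepsilon n$ of them and satisfies $\|R_{\mathcal{II}}\|\le M$.*

*Proof.* If $t<\varepsilon n$, take $\mathcal I$ empty. Otherwise write

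$$E=C^{1/2}AC^{1/2},\qquad A=\frac1t\sum_s\tau_sh_sh_s',$$

where the $h_s$ are standard Gaussian vectors and $\tau_s=\nu/S_s$, all independent. Let $k=\lfloor(1-\varepsilon)\min(n,t)\rfloor$. Let $F$ be spanned by $k$ leading eigenvectors of $C$, and let $c_k$ be the $k$th largest eigenvalue of $C$.

Markov's inequality gives $\mathbb P(\tau_s<\varepsilon/4)\le\varepsilon/4$. With probability $1-o(1)$, at least $(1-\varepsilon/2)t$ terms therefore appear in

$$A_1=\frac\varepsilon{4t}\sum_{\tau_s\ge\varepsilon/4}h_sh_s'\preceq A .$$

The singular values of a standard Gaussian $k\times l$ matrix with $k\le l$ lie within $\sqrt k+x$ of $\sqrt l$, with probability at least $1-2e^{-x^2/2}$ [18]. Hence, with probability $1-o(1)$,

$$\|A_1\|\le4,\qquad u'A_1u\ge\alpha|u|^2\quad(u\in F),\qquad \alpha=\varepsilon^3/256 .$$

Let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $E$. The Courant–Fischer formula, applied to $F$, gives $\ell_k\ge\alpha c_k$.

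Take $v$ in the span of $v_1,\dots,v_k$, and split $u=C^{1/2}v$ into its components $u_F\in F$ and $u_\perp\in F^\perp$. Then

$$|u_\perp|^2\le c_k|v|^2\le\frac{v'Ev}\alpha,\qquad \sqrt\alpha\,|u_F|\le|A_1^{1/2}u_F|\le\sqrt{v'Ev}+2|u_\perp| .$$

Thus $v'Cv\le10\alpha^{-2}v'Ev$.

Let $U$ have columns $C^{1/2}v_i/\sqrt{\ell_i}$ for $i\le k$, and put $\Gamma=U'U$. We have just shown that $\|\Gamma\|\le10\alpha^{-2}$. Since $U'AU=I$, the matrix $\Gamma^{-1}$ is the compression of $A$ by the isometry $U\Gamma^{-1/2}$. Therefore

$$\sum_{i\le k}\frac1{\Gamma_{ii}}\le\operatorname{Tr}\Gamma^{-1}\le\operatorname{Tr}A\le\frac{n\nu_0}{\varepsilon(\nu_0-2)} .$$

The last step holds with probability at least $1-\varepsilon$, by Markov's inequality.

Let $\mathcal I$ consist of the indices $i\le k$ with $1/\Gamma_{ii}\le\nu_0/(\varepsilon^2(\nu_0-2))$. It omits at most $\varepsilon n$ of the first $k$ indices. Since $R_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$, the claim follows. ∎

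*Proof of Theorem 3.* It suffices to argue along arbitrary sequences of parameters and to pass to subsequences. If $N/n\to\infty$, Theorem 2 and Lemma 1(i) show that $\Delta_E$ and $N\gamma(d/N)$ are both $O(n^3/N^2)=o(n)$. We may thus assume that $N=O(n)$.

For the lower bound, only $t<n$ matters. Take $C=I_{t+1}\oplus\eta I_{n-t-1}$, and let $\eta\to0$ with $n$, $h_s$ and $\tau_s$ fixed. Almost surely, the range of $E$ tends to a hyperplane of $\mathbb R^{t+1}$. Let $e\in\mathbb R^{t+1}$ be its unit normal.

The Frobenius oracle $\Xi_F$ tends to $1$ on this hyperplane and to $1/d$ on the limiting kernel. So $\Xi_F^{-1/2}C\,\Xi_F^{-1/2}$ tends to the direct sum of the identity on the hyperplane and $d\,ee'$ on the kernel. This is the configuration $J_d\oplus I_t$. Fatou's lemma and Lemma 1(iii) give

$$\sup_C\mathbb E\,\Delta_E\ge N\gamma(d/N)-\frac N{N-d}.$$

The last term is $o(n)$ when $N-d\ge\sqrt N$. Otherwise $\gamma(d/N)\to0$, and $\Delta_E\ge0$ suffices.

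For the upper bound, fix $\varepsilon$ and condition on a sample for which Lemma 3 holds. The kernel contributes $w_0d\zeta$ to $Q_w$, where $\zeta$ is a convex combination of independent squared standard normals. If $d=0$, put $\zeta=w_0=1$. We do not assume that $\zeta$ is independent of the other coordinates.

Write $S$ as a sum of $\lfloor\nu\rfloor$ independent squared normals and a nonnegative remainder of mean less than $1$. Treat these normals as extra non-kernel coordinates of weight $1$, and add them to $\mathcal I$. The bound $\|R_{\mathcal{II}}\|\le M$ persists.

Fix any admissible $w$ and let $k=\lceil\varepsilon n\rceil$. Obtain $\mathcal I'$ from $\mathcal I$ by deleting the $k$ indices with the largest weights, or all indices if there are fewer. Let $\mathcal J$ be the set of non-kernel indices outside $\mathcal I'$, so that $1\le|\mathcal J|\le4\varepsilon n+1$. Put

$$N'=|\mathcal I'|+d,\qquad a=d/N',\qquad L=\mathbb E\log(1-a+a\zeta).$$

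Then $N'=\lfloor N\rfloor-|\mathcal J|$, $a=d/N+O(\varepsilon)$, and $\mathbb E\log g^2\le L\le0$. All error terms below are uniform in $w$ and in the sample, and the constants in the $O(\cdot)$ terms do not depend on $\varepsilon$.

We first bound $\mathbb E\log Q_w$ from below. If $\mathcal I'$ is empty, set $T=\bar w=1$. Otherwise let $\bar w$ be the geometric mean of the weights on $\mathcal I'$, and set

$$\tilde w_i=\min\Big(w_i,\max_{j\in\mathcal I'}w_j\Big),\qquad T=\frac{\sum_{\mathcal I}\tilde w_iy_i^2}{\sum_{\mathcal I}\tilde w_i}.$$

The largest truncated weight occurs at least $k$ times, so every coefficient of $T$ is at most $1/k$. Hence $\mathbb ET=1$ and $\operatorname{Var}T\le2M/k$. Convexity gives $\mathbb ET^{-1/3}\le\mathbb E|g|^{-2/3}<\infty$. By uniform integrability, $\mathbb E\log\min(1,T)=o(1)$.

The arithmetic–geometric mean inequality gives

$$Q_w\ge N'\min(1,T)\big((1-a)\bar w+aw_0\zeta\big).$$

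Applying Lemma 1(ii) with the weight $w_0/\bar w$, we obtain

$$\mathbb E\log Q_w\ge\log N'+(1-a)\log\bar w+a\log w_0+L-2\gamma(a)-o(1).$$

Keeping only the terms in $\mathcal J$, or only one extra coordinate, we also have

$$\mathbb E\log Q_w\ge\log|\mathcal J|+\frac1{|\mathcal J|}\sum_{\mathcal J}\log w_i+\mathbb E\log g^2,\qquad \mathbb E\log Q_w\ge\mathbb E\log g^2 .$$

Average these three bounds with coefficients $N'/N$, $|\mathcal J|/N$ and $(N-\lfloor N\rfloor)/N$. The result is

$$\mathbb E\log Q_w\ge\frac1N\sum_{i=1}^n\log w_i+\log N'+L-2\gamma(a)-O\big(\varepsilon\log(1/\varepsilon)\big)-o(1).\tag{11}$$

Next, write $Q_{\mathbf 1}=N'(1-a+a\zeta)+Z$, where $\mathbb E|Z|\le\sqrt{2MN}+|\mathcal J|+1$. The inequality $\log(1+x)\le4x^{1/4}$ and Hölder's inequality give

$$\mathbb E\log Q_{\mathbf 1}-\log N'-L\le4\Big(\frac{\mathbb E|Z|}{N'}\Big)^{1/4}\Big(\mathbb E(1-a+a\zeta)^{-1/3}\Big)^{3/4}=O(\varepsilon^{1/4})+o(1).\tag{12}$$

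The negative moment is again bounded by convexity.

Equations (1), (11) and (12) yield $\Delta_E/N\le\gamma(a)+O(\varepsilon^{1/4})+o(1)$. On the exceptional event, whose probability is at most $2\varepsilon$, Theorem 2 gives $\Delta_E/N\le\kappa$. Let $n\to\infty$ and then $\varepsilon\to0$. Uniform continuity of $\gamma$ completes the proof. ∎

*Discussion.–* The agreement between Frobenius and information-optimal cleaning found in Ref. [8] has a sharp range of uniform validity. For sample eigenvectors, fixed $\nu>2$ and $n/t\to q\le1$, it holds per variable for every population spectrum, however ill-conditioned. For $1<q<\infty$ it already fails for $t+1$ equal factors with weak noise. The one factor that the sample misses then carries almost all the variance of the kernel, and the associated quadratic form does not concentrate.

The Frobenius oracle always errs in the same direction, since its eigenvalues are never smaller than the information-optimal ones. In the worst example, with $q\approx13$, the eigenvalue it assigns to the kernel is about nineteen times the one selected by eq. (4). The effect persists when $\nu$ is proportional to $n$, and the worst case over all bases is $O(n^3/\nu^2)$ for $\nu\gg n$.

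Our extremal examples are nearly singular, but a waste of order $n$ does not require this. For a block of size about $aN$ with constant correlation $r\in(0,1)$, the law of large numbers replaces $g^2$ by $1-r+rg^2$ in eq. (4). For $0<a<1$, the derivative at $w=1$ is still positive by Jensen's inequality.

Both targets compared here depend on the unknown population matrix. It remains open how much of the gap for $q>1$ can be recovered from the data alone. It would also be useful to know whether a single block remains extremal for other elliptical families.

## References

[1] L. Laloux, P. Cizeau, J.-P. Bouchaud and M. Potters. Noise dressing of financial correlation matrices. *Phys. Rev. Lett.* 83, 1467 (1999).

[2] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* 151, 233 (2011).

[3] J. Bun, R. Allez, J.-P. Bouchaud and M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory* 62, 7475 (2016).

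[4] O. Ledoit and M. Wolf. Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24, 3791 (2018).

[5] D. L. Donoho, M. Gavish and I. M. Johnstone. Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46, 1742 (2018).

[6] M. Tumminello, F. Lillo and R. N. Mantegna. Kullback-Leibler distance as a measure of the information filtered from multivariate data. *Phys. Rev. E* 76, 031123 (2007).

[7] G. Biroli, J.-P. Bouchaud and M. Potters. The Student ensemble of correlation matrices: eigenvalue spectrum and Kullback-Leibler entropy. arXiv:0710.0802.

[8] C. Bongiorno and M. Berritta. Optimal covariance cleaning for heavy-tailed distributions: insights from information theory. arXiv:2304.14098.

[9] C. Bongiorno and L. Lamrani. Quantifying the information lost in optimal covariance matrix cleaning. arXiv:2310.01963.

[10] N. Bouhlel and D. Rousseau. Exact Rényi and Kullback-Leibler divergences between multivariate t-distributions. *IEEE Signal Process. Lett.* 30, 1672 (2023).

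[11] A. Barvinok. Convexity of the image of a quadratic map via the relative entropy distance. arXiv:1305.0243.

[12] G. Lindblad. Completely positive maps and entropy inequalities. *Commun. Math. Phys.* 40, 147 (1975).

[13] A. Dürre, D. E. Tyler and D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. arXiv:1512.02863.

[14] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 2102 (1991).

[15] K. Matsumoto. Reverse test and characterization of quantum relative entropy. arXiv:1010.1030.

[16] F. Hiai and D. Petz. The Golden-Thompson trace inequality is complemented. *Linear Algebra Appl.* 181, 153 (1993).

[17] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* 117, 30063 (2020).

[18] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I (2001), Theorem II.13.
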